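\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\reptitle}{}
\newtheorem*{repeated}{\reptitle}
\newenvironment{repthm}[1]{\renewcommand{\reptitle}{Theorem \ref{#1}}\begin{repeated}}{\end{repeated}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Uf}{\mathcal{U}_f}
\newcommand{\La}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\da}{\hat{a}^*}
\newcommand{\ca}{\check{a}}
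\newcommand{\spa}[1]{\langle #1\rangle}

\title{Intersection property and interaction decomposition over arbitrary posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sergeant-Perthuis proved that an increasing family of vector subspaces indexed by a well-founded poset has an interaction decomposition exactly when it satisfies an intersection property. We remove the hypothesis on the poset. Over any poset and in any dimension, a family is decomposable if and only if it satisfies the intersection property and a minimal condition, which is tested on cosets of subspaces of countable dimension and is automatic in the well-founded case. If the members of uncountable dimension are indexed by a well-founded subposet, in particular if there are none, decomposability is equivalent to the strong intersection property alone. This hypothesis on the subposet cannot be weakened. For countable posets we obtain a criterion of Kulikov type in any dimension. We also determine the posets on which the two usual forms of the intersection property agree, and the meet-semilattices over which decomposability passes to pure subspaces. As an application, a complete lattice of subspaces of a space of countable dimension has an adapted basis if and only if it is completely distributive.

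\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 16G20; secondary 06A06, 06D10, 15A03\\
\noindent\textbf{Keywords.} Interaction decomposition, intersection property, adapted basis
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

Consider real functions of finitely many variables, and let $U(a)$ be the space of those that depend only on the variables in a set $a$. There are subspaces $S_b$, the interaction subspaces, such that $U(a)=\bigoplus_{b\subseteq a}S_b$ for every $a$. This construction is classical in the theory of graphical models \cite{Speed,Lauritzen}. In \cite{SP}, Sergeant-Perthuis studies it for subspaces indexed by a general poset.

\begin{nota}
Throughout, $k$ is any field, $\A$ is a poset and $V$ is a vector space over $k$. A \emph{family} on $V$ is an increasing function $U$ from $\A$ to the subspaces of $V$. We always assume that $V=\sum_aU(a)$, which is no restriction. For $B\subseteq\A$ we put $U(B)=\sum_{b\in B}U(b)$. The span of a set $E$ is written $\spa{E}$. Finite sets count as countable, and we use the axiom of choice freely.
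\end{nota}

\begin{defn*}[Decomposable family]
A family $U$ is \emph{decomposable} if there are subspaces $S_a$, $a\in\A$, such that $V=\bigoplus_{a}S_a$ and $U(a)=\bigoplus_{b\leq a}S_b$ for all $a\in\A$.
\end{defn*}

The main theorem of \cite{SP} characterizes decomposable families by an intersection property when $\A$ is \emph{well-founded}, that is, has no infinite strictly decreasing sequence. The theory was later carried over to presheaves \cite{SPpre}, Hilbert spaces \cite{SPhil} and sheaf cohomology \cite{BPSV}. As far as we know, the equivalence with an intersection property has always required a chain or finiteness condition on $\A$. This excludes $\Z$, $\R^d$ and the power set of an infinite set. Here we characterize decomposable families over every poset.

\subsection{Main results of this document}

\subsubsection{Intersection properties}
A \emph{lower set} is a subset of $\A$ that is closed downwards. We use the lower sets
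\[
\hat a=\{b: b\leq a\},\qquad \da=\{b: b<a\},\qquad \ca=\{b: a\not\leq b\}.
\]
The following three conditions are taken from \cite{SP}. In them $a$ ranges over $\A$, and $B$, $C$, $B_j$ range over lower sets, with $j$ in an arbitrary index set.
\begin{gather}
U(a)\cap U(\ca)\subseteq U(\da),\tag{C}\\
U(B)\cap U(C)=U(B\cap C),\tag{I}\\
\textstyle\bigcap_jU(B_j)=U\big(\bigcap_jB_j\big).\tag{sI}
\end{gather}
The last one is the \emph{strong intersection property}. One checks directly that
\[
\text{decomposable}\implies\text{(sI)}\implies\text{(I)}\implies\text{(C)}.
\]
By \cite{SP}, all four are equivalent when $\A$ is well-founded.

\subsubsection{Minimal condition}
Let $\Uf(\A)$ be the set of finitely generated lower sets, the empty set included, ordered by inclusion. For $v\in V$ and a subspace $W$, consider the nonempty set
\[
\Phi(v,W)=\{B\in\Uf(\A): v\in W+U(B)\}.
\]

\begin{defn*}[Minimal condition]
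A subspace $W$ is \emph{nice} if $\Phi(v,W)$ has a minimal element for every $v\in V$. The family $U$ satisfies condition (M) if $V$ is a sum of subspaces $W_i$, $i\in I$, of countable dimension, such that $W_J=\sum_{i\in J}W_i$ is nice for every countable $J\subseteq I$, including $J=\emptyset$.
\end{defn*}

If $\A$ is well-founded, then every nonempty subset of $\Uf(\A)$ has a minimal element (Lemma \ref{multiset}), so (M) holds for every family.

\subsubsection{Equivalence theorems}
The first theorem says that (M) is exactly the part of well-foundedness that is needed.

\begin{repthm}{main}
Let $\A$ be any poset and $V$ any vector space. A family is decomposable if and only if it satisfies \textup{(C)} and \textup{(M)}.
\end{repthm}

In two large classes of cases the auxiliary subspaces $W_i$ can be eliminated.

\begin{repthm}{strong}
Let $\A$ be any poset and $U$ a family such that $\{a\in\A:\dim U(a)>\aleph_0\}$ is well-founded. Then $U$ is decomposable if and only if it satisfies \textup{(sI)}.
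\end{repthm}

In particular, (sI) characterizes decomposability over every poset when all the $U(a)$ have countable dimension. The hypothesis is optimal: every upper set that is not well-founded carries a family that satisfies (sI) and is not decomposable (Proposition \ref{counter}).

Under (sI), every vector $v$ has a \emph{support} $\sigma(v)$, the least lower set $B$ with $v\in U(B)$.

\begin{repthm}{kulikov}
Let $\A$ be a countable poset and $V$ any vector space. A family is decomposable if and only if it satisfies \textup{(sI)} and $V$ is the union of an increasing sequence of subspaces $V_n$ such that each set $\{\sigma(v):v\in V_n\}$ is well-founded under inclusion.
\end{repthm}

Whether (C) implies (I) over an arbitrary poset is left open in \cite{SP}. We show that it does so for all families exactly when $\A$ does not contain two mutually incomparable infinite decreasing sequences (Theorem \ref{CI}). We also show that, over a meet-semilattice, decomposability passes to all pure subspaces exactly when every filter of $\Uf(\A)$ is countably generated (Theorem \ref{hereditary}).

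\subsubsection{Earlier work}
Decomposable families are the free functors from $\A$ to vector spaces, and these are the projective ones by H\"oppner and Lenzing \cite{HL}. Condition (I) plays the part of flatness, so the theorem of \cite{SP} is akin to Bass's theorem on perfect rings \cite{Bass}. Chakraborty and Ghosh \cite{CG} construct bases of pointwise finitely generated projective persistence modules over lattice-ordered groups; there projectivity is a hypothesis.

Raynaud and Gruson \cite{RG} describe projective modules as the flat Mittag-Leffler modules that are direct sums of countably generated ones. Condition (sI) is the analogue of a weaker notion, the content modules of Ohm and Rush \cite{OR} (see also \cite{DET}), as it concerns one vector at a time. Proposition \ref{finite} shows that over a poset this already controls all finite sets of vectors.

When $\A$ is totally ordered, families are essentially valued vector spaces, and several of our results extend classical ones. Brown \cite{Brown} proved that a valued vector space of countable dimension is free. Nice subspaces and the form of (M) are modelled on Hill's third axiom of countability \cite{Hill77,Hill81}. Theorem \ref{kulikov} is modelled on Kulikov's criterion for $p$-groups \cite[\S17]{Fuchs}, which corresponds to $\N$ with the reverse order. The transfinite constructions below follow the usual pattern of that theory. What changes for a general poset is that supports are no longer comparable, and that subspaces need not be pure. The proofs below do not rely on any of the results just quoted.

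\subsection{Structure of this document}
Section \ref{s:tools} collects the tools. Section \ref{s:countable} treats spaces of countable dimension, and Section \ref{s:general} uses this case to prove the three equivalence theorems. Section \ref{s:more} compares (C) with (I) and studies pure subspaces. Section \ref{s:lattices} gives the application to lattices of subspaces.

\section{Supports, free sets and pure subspaces}\label{s:tools}

We write $\max B$ for the set of maximal elements of $B$. Two facts are used constantly. If $v\in U(B)$ for a lower set $B$, then $v\in U(B')$ for a finitely generated lower set $B'\subseteq B$. If $a\in\max B$, then $B\setminus\{a\}$ is a lower set contained in $\ca$.

The first lemma is a standard property of the multiset order \cite{DM}.

\begin{lem}\label{multiset}
If $\A$ is well-founded, so is $\Uf(\A)$.
\end{lem}
\begin{proof}
Let $\rho$ be a strictly increasing function from $\A$ to the ordinals. Let $o(B)$ be the natural sum of the ordinals $\omega^{\rho(a)}$, $a\in\max B$. If $B'\subsetneq B$, then $\max B\setminus\max B'$ is nonempty, and every element of $\max B'\setminus\max B$ lies strictly below one of its elements. Hence $o(B')<o(B)$.
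\end{proof}

\begin{lem}\label{support}
The following are equivalent.
\begin{enumerate}
\item $U$ satisfies \textup{(sI)}.
\item For every $v\in V$ there is a least lower set $\sigma(v)$ with $v\in U(\sigma(v))$.
\item $U$ satisfies \textup{(C)} and the subspace $0$ is nice.
\end{enumerate}
In that case $\sigma(v)$ is finitely generated.
\end{lem}
\begin{proof}
The equivalence of (1) and (2) is immediate, and a least lower set is finitely generated by the first fact above. Hence (1) and (2) imply (3).

Assume (3). Let $B$ be minimal in $\Phi(v,0)$ and let $C$ be a lower set with $v\in U(C)$. If $B\not\subseteq C$, pick $a\in\max B\setminus C$ and write $v=u+u'$ with $u\in U(a)$ and $u'\in U(B\setminus\{a\})$. Both $C$ and $B\setminus\{a\}$ lie in $\ca$, so $u\in U(a)\cap U(\ca)\subseteq U(\da)$. Then $v\in U(B\setminus\{a\})$, which contradicts the minimality of $B$. Thus $B\subseteq C$, and (2) holds.
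\end{proof}

\begin{defn}
Let $W$ be a subspace of $V$. The \emph{quotient family} on $V/W$ is $a\mapsto(U(a)+W)/W$. The subspace $W$ is \emph{pure} if
\[
W\cap U(B)=\sum_{b\in B}W\cap U(b)\quad\text{for every lower set }B.
\]
In that case the \emph{induced family} on $W$ is $a\mapsto W\cap U(a)$.

A \emph{free set} is a disjoint union $E=\bigsqcup_aE_a$, where $E_a\subseteq U(a)$ is linearly independent modulo $U(\da)$. The elements of $E_a$ have \emph{degree} $a$.
\end{defn}

If $W$ is pure, the induced family takes the value $W\cap U(B)$ on each lower set $B$. It therefore inherits (sI) from $U$. For the same reason, a subset of $W$ is free, and a subspace of $W$ is pure, for the induced family if and only if it is so for $U$.

\begin{lem}\label{free}
Assume \textup{(C)}, and let $E$ be a free set and $B$ a lower set. If a finite sum $\sum_{e\in E}\lambda_ee$ lies in $U(B)$, then $\lambda_e=0$ whenever $\deg e\notin B$. Consequently $E$ is linearly independent and $\spa E$ is pure. Moreover, $U$ is decomposable if and only if some free set spans $V$.
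\end{lem}
\begin{proof}
Suppose not, and let $a$ be maximal among the degrees outside $B$ that occur in the sum. The other degrees that occur lie in $\ca$, and so does $B$. Thus $\sum_{e\in E_a}\lambda_ee\in U(a)\cap U(\ca)\subseteq U(\da)$, a contradiction.

Purity follows, and the case $B=\emptyset$ gives independence. If $E$ spans $V$, the case $B=\hat a$ shows that the spaces $S_a=\spa{E_a}$ decompose $U$. Conversely, bases of the summands of a decomposition form a free set.
\end{proof}

In particular, the support of a vector of $\spa E$ is generated by the degrees occurring in it. If $E$ is countable, the vectors of $\spa E$ therefore have only countably many supports, whatever the size of $k$.

\begin{lem}\label{quotient}
Assume \textup{(I)}. A subspace $W$ is pure if and only if the quotient family on $V/W$ satisfies \textup{(I)}.
\end{lem}
\begin{proof}
Let $W$ be pure, and let $u\in U(B)$ and $u'\in U(C)$ be congruent modulo $W$. Then $u-u'\in W\cap U(B\cup C)$, so $u-u'=w+w'$ with $w\in W\cap U(B)$ and $w'\in W\cap U(C)$. The vector $u-w=u'+w'$ lies in $U(B\cap C)$ and is congruent to $u$. This is (I) for the quotient.

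Conversely, assume (I) for the quotient. It suffices to check purity on finitely generated lower sets, and we use induction on the number of generators. The case $B=\emptyset$ is trivial. Let $B=\hat b\cup B'$, and let $x=u+u'\in W$ with $u\in U(b)$ and $u'\in U(B')$. By (I) for the quotient, there is $y\in U(\hat b\cap B')$ with $u-y\in W$. Then $x$ is the sum of $u-y\in W\cap U(b)$ and $u'+y\in W\cap U(B')$, and the induction hypothesis applies to the latter.
\end{proof}

\begin{lem}\label{lift}
Let $E$ be a free set contained in a subspace $W$, and let $\bar E$ be a free set for the quotient family on $V/W$. For each $a$, lift every element of $\bar E_a$ to $U(a)$. Then these lifts together with $E$ form a free set.
\end{lem}
\begin{proof}
Take a relation modulo $U(\da)$ among the vectors of degree $a$. Reducing it modulo $W$ shows that the lifts have coefficient zero. The remaining coefficients vanish because $E$ is free.
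\end{proof}

\section{Strong intersection property implies decomposability in countable dimension}\label{s:countable}

Without well-foundedness we cannot build the summands $S_a$ from the bottom of the poset upwards. We add one vector at a time instead. We first reduce it as far as possible modulo the vectors already chosen, and then split it along the maximal elements of its support.

\begin{prop}\label{finite}
Assume \textup{(sI)}. For every finite free set $E$ and every $v\in V$, there is a finite free set that contains $E$ and whose span contains $v$.
\end{prop}
\begin{proof}
The space $Z=kv+\spa E$ has finite dimension. Choose $w\in v+\spa E$ such that $\dim\big(Z\cap U(\sigma(w))\big)$ is as small as possible, and put $B=\sigma(w)$. No $w'\in v+\spa E$ has $\sigma(w')\subsetneq B$, because $Z\cap U(\sigma(w'))$ would then be a subspace of $Z\cap U(B)$ that does not contain $w$.

Since $B$ is finitely generated, we can write
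\[
w=\sum_{a\in\max B}w_a,\qquad w_a\in U(a).
\]
Suppose that $w_a-e\in U(\da)$ for some $a\in\max B$ and $e\in\spa{E_a}$. Then $w-e$ lies in $v+\spa E$ and in $U(B\setminus\{a\})$, which we have just excluded. Hence $w_a\notin\spa{E_a}+U(\da)$ for every $a\in\max B$. Adding $w_a$ to $E_a$ for each such $a$ gives a finite free set. Its span contains $w$, and therefore $v$.
\end{proof}

\begin{cor}\label{countable}
Assume \textup{(sI)}. Every subspace of countable dimension lies in the span of a countable free set. In particular, if $V$ has countable dimension, then $U$ is decomposable.
\end{cor}
\begin{proof}
Apply Proposition \ref{finite} successively to the terms of a spanning sequence. An increasing union of free sets is free. The last assertion follows from Lemma \ref{free}.
\end{proof}

\section{Decomposability for arbitrary posets}\label{s:general}

\subsection{Counterexample and pre-decompositions}

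Corollary \ref{countable} fails in uncountable dimension over every poset that is not well-founded. The example is the usual one from the theory of valued vector spaces.

\begin{prop}\label{counter}
Let $T$ be an upper set of $\A$ that is not well-founded. There is a family that vanishes outside $T$, satisfies \textup{(sI)}, and is not decomposable.
\end{prop}
\begin{proof}
Take $a_0>a_1>\cdots$ in $T$. Let $V=k^{\N}$, let $V_n$ consist of the sequences whose first $n$ terms vanish, and put $U(a)=\sum_{n:\,a_n\leq a}V_n$. Suppose that the first nonzero term of $v$ has index $n$, and let $B$ be a lower set. Then $v\in U(B)$ if and only if $a_n\in B$. So (sI) holds by Lemma \ref{support}.

The space $U(a)/U(\da)$ has dimension one if $a$ is one of the $a_n$, and is zero otherwise. Every free set is therefore countable, whereas $k^\N$ has uncountable dimension.
\end{proof}

\begin{rem}
Replacing $k^\N$ by the space of finitely supported sequences gives a decomposable family. Exactly the same inclusions hold between iterated sums and intersections of the $U(a)$ in the two families. So, over a poset that is not well-founded, no condition made of such inclusions characterizes decomposability in all dimensions. A condition of another kind, such as (M), cannot be avoided.
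\end{rem}

\begin{rem}
The proof in \cite{SP} starts from a pre-decomposition, that is, an arbitrary choice of complements $S_a$ of $U(\da)$ in $U(a)$. Without well-foundedness a pre-decomposition of a decomposable family need not be a decomposition. In the family of the previous remark, with its standard basis $(e_n)$, the complements $S_{a_n}=k(e_n-e_{n+1})$ only span a hyperplane. The complements must therefore be chosen with care.
\end{rem}

\subsection{Main theorem for arbitrary posets}

\begin{thm}\label{main}
Let $\A$ be any poset and $V$ any vector space. A family is decomposable if and only if it satisfies \textup{(C)} and \textup{(M)}.
\end{thm}
\begin{proof}
\underline{Necessary condition.} A decomposable family satisfies (C). Let $X$ be a free set spanning $V$, and put $W_x=kx$ for $x\in X$. Let $J\subseteq X$ and $v=\sum\lambda_xx$. By Lemma \ref{free}, the lower set generated by $\{\deg x:x\notin J,\ \lambda_x\neq0\}$ is the least element of $\Phi(v,W_J)$. So (M) holds.

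\underline{Sufficient condition.} Let $(W_i)_{i\in I}$ be as in (M). The case $J=\emptyset$ and Lemma \ref{support} show that $U$ satisfies (sI).

\emph{Step 1: $W_J$ is nice for every $J\subseteq I$.} Suppose that $\Phi(v,W_J)$ has no minimal element. We build countable sets $\emptyset=J_0\subseteq J_1\subseteq\cdots$ inside $J$. Given $J_n$, the space $kv+W_{J_n}$ lies in the span of a countable free set by Corollary \ref{countable}. Hence
\[
\Sigma_n=\{\sigma(v-w):w\in W_{J_n}\}
\]
is a countable subset of $\Phi(v,W_J)$. For each $B\in\Sigma_n$ choose $w_B\in W_J$ with $\sigma(v-w_B)\subsetneq B$. Then choose a countable $J_{n+1}$ between $J_n$ and $J$ such that $W_{J_{n+1}}$ contains all the $w_B$.

The set $J_\omega=\bigcup_nJ_n$ is countable, so $\Phi(v,W_{J_\omega})$ has a minimal element $B$. By minimality $B=\sigma(v-w)$ for some $w\in W_{J_\omega}$, so $B\in\Sigma_n$ for some $n$. But then $\sigma(v-w_B)$ is a smaller element of $\Phi(v,W_{J_\omega})$, a contradiction.

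\emph{Step 2: some free set spans $V$.} Consider the pairs $(J,E)$ where $J\subseteq I$ and $E$ is a free set with $\spa E=W_J$, ordered by inclusion. By Zorn's lemma there is a maximal pair $(J,E)$. Suppose that some $i_0\in I$ is not in $J$.

The subspace $W_J$ is pure by Lemma \ref{free}, so the quotient family on $\bar V=V/W_J$ satisfies (I) by Lemma \ref{quotient}. By Step 1, the subspace $0$ of $\bar V$ is nice. The quotient family thus satisfies (sI), by Lemma \ref{support}.

Denote images in $\bar V$ by a bar, and fix for each $i$ a sequence $(w_{i,m})_{m\in\N}$ spanning $W_i$. We build increasing finite sets $F_n\subseteq I$ and increasing finite free sets $\bar E^n$ of $\bar V$, starting from $F_0=\{i_0\}$ and $\bar E^0=\emptyset$. By Proposition \ref{finite}, we can choose $\bar E^{n+1}\supseteq\bar E^n$ so that its span contains $\bar w_{i,m}$ for all $i\in F_n$ and $m\leq n$. We then choose $F_{n+1}\supseteq F_n$ with $\bar E^{n+1}\subseteq\bar W_{F_{n+1}}$.

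Put $F=\bigcup_nF_n$. The free set $\bigcup_n\bar E^n$ spans exactly $\bar W_F$. By Lemma \ref{lift}, its lifts extend $E$ to a free set spanning $W_{J\cup F}$. This contradicts maximality. Hence $J=I$, the free set $E$ spans $V$, and $U$ is decomposable by Lemma \ref{free}.
\end{proof}

\begin{rem}
If $\A$ is well-founded, every subspace is nice by Lemma \ref{multiset}. Theorem \ref{main} then reduces to the main theorem of \cite{SP}.
\end{rem}

\subsection{Well-foundedness up to countable dimension}

\begin{thm}\label{strong}
Let $\A$ be any poset and $U$ a family such that $\{a\in\A:\dim U(a)>\aleph_0\}$ is well-founded. Then $U$ is decomposable if and only if it satisfies \textup{(sI)}.
\end{thm}
\begin{proof}
Only sufficiency needs a proof, so assume (sI). Let $T$ be the set in the statement. Its complement $\A_0$ is a lower set, and the restriction of $U$ to $\A_0$ is a family on $U(\A_0)$ that satisfies (sI).

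We check (M) for this restriction, with $W_a=U(a)$ for $a\in\A_0$. For $J\subseteq\A_0$ we have $W_J=U(D)$, where $D$ is the lower set generated by $J$. For $v\in U(\A_0)$ and $B\in\Uf(\A_0)$,
\[
v\in W_J+U(B)\iff\sigma(v)\subseteq D\cup B\iff(\max\sigma(v))\setminus D\subseteq B.
\]
So $\Phi(v,W_J)$ has a least element. By Theorem \ref{main}, there is a free set with degrees in $\A_0$ that spans $U(\A_0)$.

For each $a\in T$, add to it in degree $a$ a basis of a complement of $U(\da)$ in $U(a)$. The resulting set $E$ is free. Well-founded induction on $a\in T$ gives $U(a)\subseteq\spa E$, since $U(a)=\spa{E_a}+U(\da)$ and $\da\subseteq\A_0\cup\{b\in T:b<a\}$. Thus $E$ spans $V$.
\end{proof}

Together with Proposition \ref{counter}, this shows exactly where uncountable dimension may be allowed.

\begin{cor}
Let $T$ be an upper set of $\A$. Property \textup{(sI)} implies decomposability for all families with $\dim U(a)\leq\aleph_0$ outside $T$ if and only if $T$ is well-founded.\qed
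\end{cor}

\subsection{Countable posets}

\begin{thm}\label{kulikov}
Let $\A$ be a countable poset and $V$ any vector space. A family is decomposable if and only if it satisfies \textup{(sI)} and $V$ is the union of an increasing sequence of subspaces $V_n$ such that each set $\{\sigma(v):v\in V_n\}$ is well-founded under inclusion.
\end{thm}
\begin{proof}
\underline{Necessary condition.} Write $\A$ as an increasing union of finite sets $\A_n$. Given a decomposition $(S_a)$, the vectors of $V_n=\bigoplus_{a\in\A_n}S_a$ have only finitely many supports.

\underline{Sufficient condition.} For $n\in\N$ and $B\in\Uf(\A)$, choose a linear map $p_{n,B}:V\to V_n$ such that
\[
x-p_{n,B}(x)\in U(B)\quad\text{for all }x\in V_n+U(B).
\]
A projection onto $V_n$ that kills a complement of $V_n\cap U(B)$ in $U(B)$ has this property. There are countably many maps $p_{n,B}$. So each $x\in V$ lies in a subspace $W_x$ of countable dimension that is invariant under all of them. Sums of invariant subspaces are invariant. By Theorem \ref{main}, it is therefore enough to show that every invariant subspace $W$ is nice.

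Let $v\in V_n$ and $B\in\Phi(v,W)$, say $v-w\in U(B)$ with $w\in W$. Then $w\in V_n+U(B)$. The vector $w'=p_{n,B}(w)$ thus lies in $W\cap V_n$ and satisfies $v-w'\in U(B)$. Hence every element of $\Phi(v,W)$ contains an element of its subset
\[
\{\sigma(v-w'):w'\in W\cap V_n\}.
\]
This subset consists of supports of vectors of $V_n$, so it has a minimal element. That element is minimal in $\Phi(v,W)$.
\end{proof}

\section{More on intersection and decomposability}\label{s:more}

\subsection{Posets on which (C) implies (I)}

\begin{thm}\label{CI}
Conditions \textup{(C)} and \textup{(I)} are equivalent for all families over $\A$ if and only if there are no sequences $a_0>a_1>\cdots$ and $b_0>b_1>\cdots$ in $\A$ such that every $a_n$ is incomparable with every $b_m$.
\end{thm}
\begin{proof}
Suppose that such sequences exist, and let $T$ be the upper set they generate. Put $U(a)=k$ for $a\in T$ and $U(a)=0$ otherwise. As $T$ has no minimal element, $U(a)=U(\da)$ for all $a$, so (C) holds. The set $\hat a_0\cap\hat b_0$ does not meet $T$, while $U(a_0)\cap U(b_0)=k$. So (I) fails.

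Suppose now that there are no such sequences, and assume (C). Let $B$ and $C$ be lower sets. Every element of $B\setminus C$ is incomparable with every element of $C\setminus B$, so one of these two sets is well-founded, say $B\setminus C$. Let $v\in U(B)\cap U(C)$. By Lemma \ref{multiset}, there is a minimal $D\in\Uf(B\setminus C)$ with $v\in U(D)+U(B\cap C)$.

If $D\neq\emptyset$, take $a\in\max D$ and put $D'=(D\setminus\{a\})\cup(B\cap C)$. Write $v=u+u'$ with $u\in U(a)$ and $u'\in U(D')$. Both $C$ and $D'$ lie in $\ca$, so $u\in U(\da)$ by (C). Since $\da\subseteq D'$, we get $v\in U(D')$, which contradicts the minimality of $D$. Thus $D=\emptyset$ and $v\in U(B\cap C)$.
\end{proof}

For instance, (C) is strictly weaker than (I) over $\Z^2$: take $a_n=(-n,1)$ and $b_n=(1,-n)$.

\subsection{Decomposability of pure subspaces}

A pure subspace of a decomposable family satisfies (sI), so we may ask whether it is decomposable. The answer depends on a chain condition that, for meet-semilattices, lies one step beyond well-foundedness.

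Let $\La(\A)$ be the smallest set of lower sets that contains $\Uf(\A)$ and is closed under binary unions and intersections. If $\A$ is a meet-semilattice, then $\La(\A)=\Uf(\A)$. A \emph{filter} of $\La(\A)$ is a nonempty subset that is closed upwards and under binary intersections. It is \emph{countably generated} if it has a countable subset, called a base, such that every member of the filter contains a member of the base.

\begin{thm}\label{hereditary}
Consider the following properties of a poset $\A$.
\begin{enumerate}
\item Every filter of $\La(\A)$ is countably generated.
\item Every pure subspace of a decomposable family over $\A$ is decomposable for the induced family.
\item Every family over $\A$ that satisfies \textup{(I)} is isomorphic to the quotient of a decomposable family by a decomposable pure subspace.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)$. If $\A$ is a meet-semilattice, the three properties are equivalent.
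\end{thm}

Property (3) is the counterpart of a bound of one on the projective dimension of flat modules. For rings, such bounds under countability hypotheses go back to Jensen \cite{Jensen}. Here there is no restriction on the cardinality of $k$ or of $\A$. This is made possible by the following counting lemma.

\begin{lem}\label{count}
Assume that every filter of $\La(\A)$ is countably generated. Let $f$ be a map from $\La(\A)$ to the subspaces of a finite-dimensional space such that $f(B\cap C)=f(B)\cap f(C)$. Then $f$ takes countably many values.
\end{lem}
\begin{proof}
The map $f$ is increasing and $\La(\A)$ is directed, so the poset of values has a greatest element. Every value is reached from it by finitely many covering relations. It is therefore enough to show that a value $H=f(B)$ covers only countably many values.

Let $f(B_t)$, $t\in\Theta$, be the distinct values covered by $H$. Replacing $B_t$ by $B_t\cap B$, we may assume that $B_t\subseteq B$. For $s\neq t$ we have $f(B_t)\subsetneq f(B_s\cup B_t)\subseteq H$, so $f(B_s\cup B_t)=H$. Suppose that $\bigcap_{s\in F}B_s\subseteq B_t$ for a nonempty finite set $F\subseteq\Theta\setminus\{t\}$. Then $B_t=\bigcap_{s\in F}(B_s\cup B_t)$, which gives $f(B_t)=H$, a contradiction.

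So no $B_t$ lies in the filter generated by the others. The filter generated by all the $B_t$ has a countable base, and is hence generated by countably many of them. It follows that $\Theta$ is countable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hereditary}]
\underline{$(1)\Rightarrow(2)$.} Let $X$ be a free set spanning $V$, and let $K$ be pure. We show by induction on $\kappa=|X|$ that $K$ is spanned by a free set. The induced family on $K$ satisfies (sI), so Corollary \ref{countable} settles the case $\kappa\leq\aleph_0$. Let $\kappa$ be uncountable, and write $K_Y=K\cap\spa Y$ for $Y\subseteq X$.

We claim that for every finite $Z\subseteq X$ there is a countable $h(Z)\subseteq X$ such that
\begin{enumerate}
\item[(a)] $K_Z$ lies in a pure subspace contained in $K_{h(Z)}$;
\item[(b)] $\spa Z\cap(K+U(B))\subseteq K_{h(Z)}+U(B)$ for all $B\in\La(\A)$.
\end{enumerate}
For (a), apply Proposition \ref{finite} to the induced family on $K$. For (b), put $f(B)=\spa Z\cap(K+U(B))$. By Lemma \ref{quotient}, $f$ preserves binary intersections, so it has countably many values by Lemma \ref{count}. For each value $H$, choose a countable base of the filter $\{B:H\subseteq f(B)\}$. For each $B$ in this base, choose a finite-dimensional subspace $K'\subseteq K$ with $H\subseteq K'+U(B)$. It suffices to take $h(Z)$ so large that its span contains all these subspaces $K'$ and the one given by (a). We may take $h(\emptyset)=\emptyset$.

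Call $Y\subseteq X$ \emph{closed} if $h(Z)\subseteq Y$ for all finite $Z\subseteq Y$. If $Y$ is closed, then $K_Y$ is pure by (a). Moreover,
\begin{equation}\label{good}
K\cap(\spa Y+U(B))=K_Y+(K\cap U(B))\quad\text{for every lower set }B.
\end{equation}
Indeed, we may assume that $B$ is finitely generated. If $x\in K$ and $x-y\in U(B)$ with $y\in\spa Y$, then (b) gives $x'\in K_Y$ with $y-x'\in U(B)$. Hence $x-x'\in K\cap U(B)$.

Well-order $X$ in type $\kappa$, and let $Y_\alpha$ be the smallest closed set containing the first $\alpha$ elements. The sets $Y_\alpha$, $\alpha<\kappa$, have cardinality less than $\kappa$. They form a continuous chain with union $X$, starting from $\emptyset$. We construct increasing free sets $E^\alpha$ spanning $K_{Y_\alpha}$, taking unions at limit ordinals.

For the successor step, write $Y=Y_\alpha$ and $Y'=Y_{\alpha+1}$, and let $\pi:V\to V/\spa Y$ be the quotient map. If $x\in K_{Y'}$ and $\pi(x)\in\pi(U(B))$, then by \eqref{good} the vector $x$ is congruent modulo $K_Y$ to an element of $K_{Y'}\cap U(B)$. Thus
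\begin{equation}\label{image}
\pi(K_{Y'})\cap\pi(U(B))=\pi\big(K_{Y'}\cap U(B)\big).
\end{equation}
As $K_{Y'}$ is pure, it follows that $\pi(K_{Y'})$ is pure in $V/\spa Y$. It lies in the span of the free set $\pi(Y'\setminus Y)$, which has fewer than $\kappa$ elements. By the induction hypothesis applied to this span, $\pi(K_{Y'})$ is spanned by a free set of $V/\spa Y$. By \eqref{image}, the elements of degree $a$ of that set lift to $K_{Y'}\cap U(a)$. By Lemma \ref{lift}, these lifts extend $E^\alpha$ to a free set $E^{\alpha+1}$, which spans $K_{Y'}$. The union of the $E^\alpha$ is a free set spanning $K$.

\underline{$(2)\Rightarrow(3)$.} Let $U$ satisfy (I). The external direct sum $\tilde V=\bigoplus_aU(a)$ carries the decomposable family $\tilde U(a)=\bigoplus_{b\leq a}U(b)$. The summation map $\tilde V\to V$ identifies $U$ with a quotient family. Its kernel is pure by Lemma \ref{quotient}, hence decomposable by (2).

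\underline{$(3)\Rightarrow(1)$ for a meet-semilattice.} Let $\Psi$ be a filter of $\Uf(\A)$. Let $V$ be the space of functions $\A\to k$ that vanish outside some member of $\Uf(\A)$, modulo those that vanish on some member of $\Psi$. Let $U(a)$ consist of the classes of the functions that vanish outside $\hat a$. For $B\in\Uf(\A)$, the space $U(B)$ then consists of the classes of the functions that vanish outside $B$.

Let $B,C\in\Uf(\A)$, and let $g$ and $g'$ vanish outside $B$ and $C$ respectively. If $g$ and $g'$ agree on $D\in\Psi$, then $g\cdot1_C$ agrees with $g$ on $D$ and vanishes outside $B\cap C\in\Uf(\A)$. This proves (I) for finitely generated lower sets, and hence for all lower sets. Fix $B_0\in\Psi$, and let $v$ be the class of the indicator function $1_{B_0}$. For $B\in\Uf(\A)$, we have $v\in U(B)$ if and only if $D\cap B_0\subseteq B$ for some $D\in\Psi$. That is, $\Phi(v,0)=\Psi$.

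By (3), we can write $V=\tilde V/K$, where $\tilde V$ carries a decomposable family $\tilde U$, and $\tilde V$ and $K$ are spanned by free sets $X$ and $E$. Let $x\in\tilde V$ lift $v$, so that $\Psi=\Phi(x,K)$. For a set $Y$ of vectors of $\tilde U(a)$, write $[Y]$ for the span of its image in $\tilde U(a)/\tilde U(\da)$. There are countable sets $X'\subseteq X$ and $E'\subseteq E$ such that
\[
x\in\spa{X'},\qquad E'\subseteq\spa{X'},\qquad[X'_a]\cap[E_a]\subseteq[E'_a]\quad\text{for all }a.
\]
To obtain them, enlarge $X'$ and $E'$ alternately $\omega$ times. Each step adds countably many elements, because the spaces $[X'_a]$ have countable total dimension.

The third condition implies that $X'\sqcup(E\setminus E')$ is a free set. Let $B\in\Psi$, and write $x-y'-y''\in\tilde U(B)$ with $y'\in\spa{E'}$ and $y''\in\spa{E\setminus E'}$. Since $x-y'\in\spa{X'}$, Lemma \ref{free} applied to this free set gives $x-y'\in\tilde U(B)$. So the supports $\sigma(x-y')$, $y'\in\spa{E'}$, form a base of $\Psi$. They are supports of vectors of $\spa{X'}$, and are therefore countable in number.
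\end{proof}

\begin{rem}
Property (1) holds for every countable poset, and also for $\R$. It fails for the power set of an infinite set, because a nonprincipal ultrafilter is not countably generated. Over such a power set, some decomposable family thus has a pure subspace that is not decomposable.
\end{rem}

\section{Interaction decomposition for lattices of subspaces}\label{s:lattices}

A basis of $V$ is \emph{adapted} to a set of subspaces if each of these subspaces is spanned by part of the basis. A finite set of subspaces has an adapted basis exactly when it generates a distributive lattice \cite[Chapter 1, \S7]{PP}. Theorem \ref{strong} extends this to infinite sets.

A \emph{complete lattice of subspaces} is a set $L$ of subspaces that contains $0$ and $V$ and is closed under arbitrary sums and intersections. It is \emph{completely distributive} if, for every collection $(B_j)$ of subsets of $L$,
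\begin{equation}\label{cd}
\bigcap_j\sum_{W\in B_j}W=\sum_{(W_j)\in\prod_jB_j}\ \bigcap_jW_j.
\end{equation}

\begin{cor}
Let $L$ be a complete lattice of subspaces of $V$ whose members of uncountable dimension satisfy the descending chain condition, as they do when $V$ has countable dimension. Then $L$ has an adapted basis if and only if it is completely distributive.
\end{cor}
\begin{proof}
An adapted basis turns sums and intersections in $L$ into unions and intersections of subsets of the basis. These satisfy \eqref{cd}.

Conversely, assume \eqref{cd}. Take $\A=L$, ordered by inclusion, and $U(W)=W$. If the $B_j$ are lower sets, every term $\bigcap_jW_j$ on the right of \eqref{cd} belongs to $\bigcap_jB_j$. So $U$ satisfies (sI), and it is decomposable by Theorem \ref{strong}. Bases of the summands of a decomposition together form a basis adapted to $L$.
\end{proof}

The chain condition cannot be dropped. The subspaces $V_n$ of $k^\N$ in Proposition \ref{counter} form, together with $0$, a complete chain. It is completely distributive and has no adapted basis.

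\end{document}
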